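# Predicting the breakdown point from data: minimax rates for invariant noise with a convex potential

Claude

*Autonomous unpublished manuscript*

***Abstract*—The breakdown point of PCA based signal subspace estimation depends on the noise eigen-spectrum, so it must be estimated when that spectrum is unknown. We determine how accurately this can be done from one $n\times n$ matrix when the signal has bounded rank and the noise is a real or complex invariant ensemble on a bounded interval, with soft edges and an unknown strongly convex potential of Hölder smoothness $s$. Every estimator has worst-case error of order at least $n^{-(1-1/s)}$. An explicit estimator attains this rate for $s>3/2$, and a kernel estimator attains it within a factor $\log^2 n$ for $1<s\le 3/2$. At $s=1$, uniformly consistent prediction is impossible.**

## I. Introduction

Nadakuditi and Benaych-Georges [1], [2] showed that PCA in unitarily invariant noise breaks down at the SNR $\sigma_{\rm BREAK}=1/T_\mu(b^+)$, where $T_\mu$ is the T-transform of the limiting noise spectrum and $b$ is its upper edge. They suggested predicting this point by kernel estimation of the spectrum [1, Sec. V]. The difficulty is that the transform is needed at the edge, where it is singular. Later work used empirical transforms for singular value shrinkage and thresholding [3], [4], computed detection thresholds for known noise [5], and estimated the threshold consistently for sample covariance matrices with an unknown population spectrum [6]. To our knowledge, no minimax bound was available for invariant ensembles with an unknown potential.

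For strongly convex potentials with $s$ derivatives, this paper provides 1) a lower bound of order $n^{-(1-1/s)}$ on the worst-case error of every method and 2) estimators that meet it, up to a constant for $s>3/2$ and up to logarithms for $1<s\le3/2$ (see Section III). The proofs are in Section IV. Section V compares the error with the $n^{-1/3}$ width of the Wishart phase transition [7].

## II. A nonparametric noise model

As in [1], we observe
$$S_n=(I_n+P_n)^{1/2}X_n(I_n+P_n)^{1/2},$$
where the unknown signal covariance $P_n\succeq0$ has rank at most $r$, with $r$ fixed and known. Eigenvalues are listed in decreasing order. Since $S_n$ has the spectrum of $X_n+X_n^{1/2}P_nX_n^{1/2}$,
$$\lambda_i(X_n)\le\lambda_i(S_n)\le\lambda_{i-r}(X_n)\qquad(i>r).\tag{1}$$

### A. The model & assumptions

Fix a compact interval $J\subset(0,\infty)$. The noise $X_n$ is real symmetric ($\beta=1$) or Hermitian ($\beta=2$), with density proportional to $\exp(-\frac{\beta n}{2}\operatorname{tr}V(X))$ on the matrices with spectrum in $J$. Its unordered eigenvalues have density proportional to
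$$\prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-\beta nV(x_i)/2}\quad\text{on }J^n.\tag{2}$$
Let $\mu$ be their limiting distribution, the equilibrium measure of $V$.

Let $s\ge1$ and $\gamma=s-1$. For $\gamma>0$ put $k=\lceil\gamma\rceil-1$. Let $\|g\|_\gamma$ be the sum of the sup norms of $g,\dots,g^{(k)}$ and the Hölder constant of $g^{(k)}$ with exponent $\gamma-k$. Let $\|g\|_0$ be the sup norm. The class $\mathcal V_s(L)$ consists of the $V\in C^1(J)$ such that:

- $\|V'\|_\gamma\le L$;
- $V(x)-x^2/(2L)$ is convex;
- the support $[a,b]$ of $\mu$ is at distance at least $1/L$ from the ends of $J$.

We take $L\ge8$ large enough that $\mathcal V_s(L/2)$ contains $V_*(x)=(x-x_*)^2/(2v^2)$, where $x_*$ is the midpoint of $J$ and $v=|J|/8$.

The quantity to be predicted is the breakdown point
$$\sigma(V)=\frac1{T_\mu(b^+)},\qquad T_\mu(z)=zG(z)-1,\qquad G(z)=\int\frac{d\mu(x)}{z-x}.$$
The minimax error $\mathcal E_n(s,\delta)$ is the infimum of the $\epsilon$ for which some estimator $\hat\sigma(S_n)$ satisfies $\mathbb P(|\hat\sigma-\sigma(V)|>\epsilon)\le\delta$ for all $V\in\mathcal V_s(L)$ and all $P_n$ as above.

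Throughout, $A\ge1$ is fixed, $n^{-A}\le\delta\le1/4$, and
$$\ell=\sqrt{\log(1/\delta)},\qquad\eta=n^{-2/3}\log^2n.$$
Positive constants $c,C$ depend only on $s,L,J,r,A$, and $n$ is large in terms of these.

## III. Characterizing the prediction error

*Theorem 3.1 (Lower bound):* The following hold even if it is known that $P_n=0$.

a) For every $s\ge1$,
$$\mathcal E_n(s,1/4)\ge c\,n^{-(1-1/s)}.$$

b) Let $s>3/2$. For every $V_0\in\mathcal V_s(L/2)$ there is $V_1\in\mathcal V_s(L)$, depending on $n$ and $\delta$, such that every estimator satisfies
$$\max_{i=0,1}\ \mathbb P_{V_i}\Big(|\hat\sigma-\sigma(V_i)|\ge c\,(\ell/n)^{1-1/s}\Big)>\delta.$$

*Theorem 3.2 (Sharp rate):* Let $s>3/2$. For every $V\in\mathcal V_s(L)$ and every $P_n$ as above, the estimator (3) below has error at most $C(\ell/n)^{1-1/s}$ with probability at least $1-\delta$. Hence
$$\mathcal E_n(s,\delta)\asymp\left(\frac{\sqrt{\log(1/\delta)}}{n}\right)^{1-1/s}.$$

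*Theorem 3.3 (Rough potentials):* Let $1<s\le3/2$. For every $V\in\mathcal V_s(L)$ and every $P_n$ as above, the estimator (4) below has error at most $Cn^{-(1-1/s)}\log^2n$ with probability at least $1-n^{-A}$.

### A. An extrapolation estimator

For $s>3/2$, evaluating $G$ at distance $h$ to the right of the edge incurs a bias of order $\sqrt h$. We remove it by Richardson extrapolation in powers of $\sqrt h$. A misplaced edge produces a negative power, which we use to correct the edge.

Let $N=2\lceil s\rceil-1$ and $h=(\ell/n)^{1/s}$. Define weights by the Vandermonde systems
$$\sum_{j=1}^Nw_jj^m=\mathbf 1_{m=0},\qquad\sum_{j=1}^N\tilde w_jj^m=\mathbf 1_{m=-1},\qquad m=-1,\dots,N-2.$$
For $N=3$ these are $w=(-\frac52,8,-\frac92)$ and $\tilde w=(3,-6,3)$. Put
$$\tilde G(z)=\frac1n\sum_{i>r}\frac1{z-\lambda_i(S_n)},$$
$$H(x)=\sum_jw_j\tilde G(x+j^2h),\qquad D(x)=\sum_j\tilde w_j\tilde G(x+j^2h).$$
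Let $\hat b$ be the smallest minimizer of $|D(x)|$ over $|x-\lambda_{r+1}(S_n)|\le\eta$, and set
$$1/\hat\sigma=\hat b\,H(\hat b)-1.\tag{3}$$

### B. A kernel estimator

For $1<s\le3/2$, Cauchy kernel smoothing suffices. With $h=n^{-1/s}$, $i_n=\lceil\log^3n\rceil$ and $\hat x=\lambda_{i_n}(S_n)$, set
$$1/\hat\sigma=\frac{\hat x}{n}\sum_{i=1}^n\frac{\hat x-\lambda_i(S_n)}{(\hat x-\lambda_i(S_n))^2+h^2}-1.\tag{4}$$
In (3) and (4), put $\hat\sigma=0$ if the right side is not positive.

## IV. Derivation of the bounds

### A. The limiting spectrum

We use the following classical facts for convex $V$ with Hölder continuous $V'$ [8, Ch. IV]. The support of $\mu$ is an interval. Its center $x_c$ and half-width $\varrho$ minimize the Mhaskar–Saff functional
$$\frac1\pi\int_0^\pi V(x_c+\varrho\cos\vartheta)\,d\vartheta-2\log\varrho\tag{5}$$
over subintervals of $J$. Suppose the support is interior to $J$. Let $\nu$ be the arcsine law on $[a,b]$, let $R(z)=\sqrt{(z-a)(z-b)}$ with $R(z)\sim z$ at infinity, and let
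$$q(x)=\int\frac{V'(x)-V'(t)}{x-t}\,d\nu(t).$$
Then $\mu$ has density $|R|q/(2\pi)$ on $[a,b]$, and
$$2G(z)=\int V'(x)\frac{R(z)\,d\nu(x)}{z-x},\qquad G(z)^2=\int\frac{V'(x)}{z-x}\,d\mu(x).\tag{6}$$
For real $z\notin[a,b]$, the kernel $R(z)d\nu(x)/(z-x)$ is a probability measure. On $[a,b]$ the boundary value of $\operatorname{Re}G$ is $V'/2$, and on $J\setminus[a,b]$ we have $V'-2G=Rq$. In particular
$$G(b)=V'(b)/2,\qquad1/\sigma(V)=bV'(b)/2-1.\tag{7}$$

On our classes $\min J/|J|\le1/\sigma(V)\le C$, so small errors in $\sigma$ and in $1/\sigma$ are comparable. Stationarity of (5) in $\varrho$ gives $b-a\ge c$. Strong convexity gives $q\ge1/L$.

Let $d(x)$ be the distance from $x$ to $\{a,b\}$. Inserting the Hölder bound on $V'$ in the definition of $q$ gives, on $J$,
$$q\le C\quad(\gamma>\tfrac12),\qquad|R|q\le Cd^\gamma\log(2+1/d)\quad(0<\gamma\le\tfrac12).\tag{8}$$
Thus $\mu$ has bounded density when $s>1$. When $s>3/2$, the density is comparable to $|R|$, so for $0<y\le1$,
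$$G(b)-G(b+y)\asymp\sqrt y,\qquad|G'(b+y)|\le C/\sqrt y.\tag{9}$$

Finally, (5) is $\frac1{2L}$-strongly convex. If a convex $f$ is added to $V$, evaluating the new gradient at the old minimizer shows that the new endpoints satisfy
$$|a_1-a|+|b_1-b|\le C\int|f'|\,d\nu.\tag{10}$$

### B. Locating the noise eigenvalues

Let $\mu_n$ be the empirical eigenvalue distribution of $X_n$ and $G_n$ its Cauchy transform. The rigidity results of [9], [10] assume $C^4$ or analytic potentials, so we give a direct argument. It uses two known ideas: lower bounds on a polynomial's derivative at its zeros control their discrepancy [11], and weighted Lagrange polynomials control a Coulomb gas [12].

*Lemma 4.1:* Let $s>1$ and $V\in\mathcal V_s(L)$. With probability at least $1-n^{-A-1}$, the spectrum of $X_n$ lies in $[a-\eta,b+\eta]$ and
$$\sup_x\big|(\mu_n-\mu)((x,\infty))\big|\le Cn^{-1}\log^2n.\tag{11}$$
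We call this event $\Omega$.

*Proof:* Let $U(z)=\int\log|z-x|\,d\mu(x)$. It is $\frac12$-Hölder because $\mu$ has bounded density. Let $\Phi=V/2-U-\text{const}$, normalized to vanish on $[a,b]$. Off $[a,b]$ we have $\Phi'=Rq/2$, so
$$\Phi(x)\ge c\operatorname{dist}(x,[a,b])^{3/2}.$$

For a polynomial $Q$ of degree at most $n$, put $\|Q\|=\max_{[a,b]}|Q|e^{-nU}$. The maximum principle, followed by Cauchy's estimate on discs of radius $n^{-2}$, gives
$$|Q|\le\|Q\|e^{nU},\qquad|Q'|\le Cn^2\|Q\|e^{nU}\quad\text{on }\mathbb C.\tag{12}$$

Let $p(z)=\prod_j(z-x_j)$ and $p_i=p/(z-x_i)$. Given the other eigenvalues, $x_i$ has density proportional to $F_i^\beta$, where $F_i=|p_i|e^{-nU-n\Phi}$. By (12), $F_i\ge c\|p_i\|$ on an interval of length $cn^{-2}$. Hence
$$\mathbb P\big(F_i(x_i)\le n^{-K}\|p_i\|\big)\le Cn^{2-\beta K}.$$
Take $K$ large and use $\|p\|\le|J|\,\|p_i\|$. With the required probability, for all $i$,
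$$|p'(x_i)|\ge n^{-C}\|p\|\,e^{nU(x_i)+n\Phi(x_i)}.\tag{13}$$
Comparison with (12) gives $n\Phi(x_i)\le C\log n$, which proves the first claim.

Let $Q$ be monic of degree $n-1$, with zeros at the $j/n$-quantiles of $\mu$. Its zero counting function is within $1$ of $n$ times the distribution function of $\mu$. Integration by parts gives
$$\big|\log|Q(z)|-nU(z)\big|\le C\log n\quad\text{when }\operatorname{dist}(z,J)=n^{-2}.$$
Since $|Q(x)|\le|Q(x+\mathrm in^{-2})|$, we also have $|Q|\le n^Ce^{nU}$ on $J$. Lagrange interpolation and (13) now yield
$$\left|\frac{Q(z)}{p(z)}\right|=\left|\sum_i\frac{Q(x_i)}{p'(x_i)(z-x_i)}\right|\le\frac{n^C}{\|p\|\operatorname{dist}(z,J)}.$$
Letting $z\to\infty$ here and in (12) shows that $1\le\|p\|\le n^C$.

It follows that $\xi=\log|p|-nU$ satisfies $|\xi|\le C\log n$ on the curve $\operatorname{dist}(z,J)=n^{-2}$. The bound extends outside the curve, where $\xi$ is harmonic and tends to zero at infinity. The gradient estimate for harmonic functions gives
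$$|G_n(z)-G(z)|\le\frac{C\log n}{n\operatorname{dist}(z,J)}\quad\text{when }\operatorname{dist}(z,J)\ge1/n.\tag{14}$$
At distance at least $1$, the maximum principle for $z^2(G_n-G)$ improves the bound to $C\log n/(n|z|^2)$. Integrating along a vertical line, for $x\in J$,
$$\int\arg(x+\mathrm i/n-t)\,d(\mu_n-\mu)(t)=O(n^{-1}\log^2n).$$
The integrand differs from $\pi\mathbf 1_{t>x}$ by at most $C/(1+n|x-t|)$. By the imaginary part of (14), each interval of length $1/n$ has mass $O(n^{-1}\log n)$ under both measures. Summing over such intervals proves (11). ∎

We will use (11) in the following form: on $\Omega$, $|\int g\,d(\mu_n-\mu)|$ is at most $Cn^{-1}\log^2n$ times the total variation of $g$ on $[a-\eta,b+\eta]$.

### C. Fluctuations near the edge

The next lemma removes the logarithms at the scale we need. It uses the change of variables behind the loop equations of Johansson [13].

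*Lemma 4.2:* Let $s>3/2$ and $V\in\mathcal V_s(L)$. Let $\frac12n^{-1/s}\le y\le n^{-1/s}\log n$ and $1\le u\le\log n$. Then
$$\mathbb P\Big(\Omega\cap\Big\{|G_n(b+y)-G(b+y)|>\frac{Cu}{ny}\Big\}\Big)\le2e^{-u^2}.$$

*Proof:* Both $y/\eta$ and $ny^{3/2}$ exceed a positive power of $n$. Put $z=b+y$, $\phi(x)=1/(z-x)$, $\phi_i=\phi(x_i)$ and $\theta=\pm u\sqrt y/n$. On $[a-\eta,b+\eta]$ we have $\theta\phi^2=o(1)$, so $x\mapsto x+\theta\phi(x)$ maps this interval injectively into $J$. Applying the map to every coordinate in (2) gives $\mathbb E[\mathbf 1_\Omega e^Z]\le1$, where
$$Z=\beta\sum_{i<j}\log(1+\theta\phi_i\phi_j)+\sum_i\log(1+\theta\phi_i^2)-\frac{\beta n}2\sum_i\big[V(x_i+\theta\phi_i)-V(x_i)\big].$$

Let $\bar s=\min(s,2)$. By (8) and (11), on $\Omega$ we have $\sum_i\phi_i^m\le Cny^{3/2-m}$ for $m\in\{\bar s,2\}$. In particular $|\theta|\sum_i\phi_i^2\le Cu$. Taylor expansion gives
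$$Z=\frac{\beta n^2\theta}2\,Y+O\big(u^2+u^{\bar s}n^{2-\bar s}y^{(3-\bar s)/2}\big),\qquad Y=G_n(z)^2-\int V'\phi\,d\mu_n.$$
The remainder is $O(u^2)$. This is clear for $s\ge2$. For $s<2$ it follows from
$$2-s-\frac{3-s}{2s}=-\frac{(2s-3)(s-1)}{2s}<0.$$
Markov's inequality, for both signs of $\theta$, gives $|Y|\le Cu/(n\sqrt y)$ on $\Omega$ outside an event of probability at most $2e^{-u^2}$.

By (6) and (7), with $G_n$ and $G$ evaluated at $z$,
$$Y=(G_n-G)\big(G_n+G-2G(b)\big)-\int(V'-V'(b))\,\phi\,d(\mu_n-\mu).$$
By (9) and (11), $|G_n+G-2G(b)|\ge c\sqrt y$. Put $\alpha=\min(\gamma,3/4)>1/2$. Since $V'$ is increasing, the last integrand has total variation on $[a-\eta,b+\eta]$ at most
$$\int\phi\,dV'+\int|V'-V'(b)|\,\phi^2\,dx\le Cy^{\alpha-1},$$
where the first integral is bounded by integrating by parts. Its contribution to $Y$ is $O(n^{-1}y^{\alpha-1}\log^2n)=o(1/(n\sqrt y))$. Solving for $G_n-G$ completes the proof. ∎

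### D. The lower bound for $s>3/2$

We use Le Cam's two-point principle [14]. If two laws have overlap $\int\min(d\mathbb P_0,d\mathbb P_1)>2\delta$, then under one of them any estimator errs by at least half the difference of the targets with probability greater than $\delta$.

Fix a smooth convex $\chi$ on $\mathbb R$ that equals $1/(1-t)$ for $t\le1/2$ and is affine for $t\ge1$. Let $[a,b]$ be the support for $V_0$ and let $h=(\ell/n)^{1/s}$. For a small constant $\kappa>0$, set
$$V_1=V_0+f,\qquad f(x)=\kappa h^s\chi\big((x-b)/h\big).$$
Then $f$ is convex, $\|f'\|_\gamma\le C\kappa$ and $|f'|\le C\kappa h^\gamma$. By (10), the endpoints move by at most $e=C\kappa h^{\gamma+1/2}=o(h)$. Thus $V_1\in\mathcal V_s(L)$.

Over a distance $e$, the function $V_0'$ changes by $O(e^{\min(\gamma,1)})=o(h^\gamma)$. Hence (7) gives
$$\frac1{\sigma(V_1)}-\frac1{\sigma(V_0)}=\frac{\kappa b}2\,h^\gamma(1+o(1)).\tag{15}$$

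Let $z=b+h$, and let $G^{(0)},G^{(1)}$ be the two limiting Cauchy transforms. Let $\Lambda$ be the increasing affine map from $[a_1,b_1]$ onto $[a,b]$. The probability kernel in (6) is affine invariant, so
$$G^{(1)}(z)=G^{(0)}(\Lambda z)+O(\kappa h^\gamma)=G^{(0)}(z)+O(\kappa h^\gamma).$$
The last step uses $|\Lambda z-z|\le Ce$ and (9). By Lemma 4.1 and Lemma 4.2 with $u=3$, the event
$$E=\Big\{\lambda_1(X_n)\le b+\tfrac h2,\ \ |G_n(z)-G^{(0)}(z)|\le C\big(\kappa h^\gamma+\tfrac1{nh}\big)\Big\}$$
has probability at least $0.99$ under both laws.

On $E$, the log-likelihood ratio of the whole matrix equals a constant minus $\frac\beta2\kappa n^2h^{s+1}G_n(z)$. Its oscillation on $E$ is at most
$$C(\kappa^2\ell^2+\kappa\ell)\le\tfrac14\log(1/\delta)$$
for small $\kappa$. The supremum of $d\mathbb P_1/d\mathbb P_0$ on $E$ is at least $0.99$, so its infimum there is at least $0.99\,\delta^{1/4}$. The overlap is therefore at least $0.98\,\delta^{1/4}>2\delta$. With (15), this proves Theorem 3.1 b), and hence a) for $s>3/2$. ∎

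### E. The lower bound for $1\le s\le3/2$

Now $h=n^{-1/s}$ is no larger than the eigenvalue spacing at a square-root edge. We first press the spectrum against a wall, and then change the slope of the wall.

For $M\ge2$ and $\theta\in[1,2]$, let $g_\theta$ be the piecewise linear function through $(0,0)$, $(1,\theta)$, $(M,\theta)$ and $(M+1,2)$, constant outside $[0,M+1]$. Let $b_*=x_*+2v$ be the edge for $V_*$. Put $\Delta=Kh^{\gamma+1/2}$, $x_0=b_*-\Delta$ and
$$V^\theta=V_*+W_\theta,\qquad W_\theta(x)=h^s\int_{-\infty}^{(x-x_0)/h}g_\theta(t)\,dt.$$
The constants $K$ and $M$ are chosen below. The wall $W_\theta$ is convex, $W_\theta'$ is Lipschitz, and $\|W_\theta'\|_\gamma\le4$. By (10) the endpoints move by $o(1)$, so $V^\theta\in\mathcal V_s(L)$.

*The breakdown points differ.* Write the edge for $V^\theta$ as $b=x_0+\tau h$, and let $m_0=\int W_\theta'\,d\nu$. The stationarity equations for (5) read
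$$x_*-x_c=v^2m_0,\qquad\frac{4v^2-\varrho^2}{2\varrho}=v^2m_1,$$
where $m_1$ is the same integral weighted by $\cos\vartheta$. The wall meets only the right half of the support, so $0\le m_1\le m_0$. Thus $0\le2v-\varrho\le v^2m_0$, and
$$v^2m_0\le\Delta-\tau h\le2v^2m_0.$$

If $\tau\le1$, then $m_0\le Ch^{\gamma+1/2}$. Since $h\le h^{\gamma+1/2}$, this is impossible for $K$ large. If $\tau\ge2$, then $m_0\ge ch^{\gamma+1/2}\sqrt\tau$, so $\tau\le CK^2$. These constants do not depend on $M$. We can therefore fix $K$, and then $M$, so that $1\le\tau\le M$ for every $\theta$.

Consequently $W_\theta'(b)=\theta h^\gamma$. For fixed $\varepsilon\in(0,1]$, (7) gives
$$\frac1{\sigma(V^{1+\varepsilon})}-\frac1{\sigma(V^1)}=\frac{\varepsilon b_*}2\,h^\gamma(1+o(1)).\tag{16}$$

*The laws overlap.* Define
$$\Psi(y)=-\log\mathbb E_{V_*}\exp\Big(-\frac{\beta n}2\sum_iW_1(x_i+y)\Big)\ge0.$$
The density (2) is log-concave on ordered configurations, so $\Psi$ is convex by Prékopa's theorem [15].

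Consider the Gaussian ensemble with potential $V_*$ on all of $\mathbb R$. Ledoux and Rider [16] prove that $\mathbb P(\lambda_1\le b_*-t)\ge ce^{-Cn^2t^3}$ for $0<t\le c$. Their upper tail bound shows that an eigenvalue leaves $J$ with probability at most $Ce^{-cn}$. Since $c\le n^2\Delta^3\le C\sqrt n$, the lower bound survives conditioning on $J$, and
$$\Psi(\Delta)\le-\log\mathbb P_{V_*}(\lambda_1\le b_*-2\Delta)\le Cn^2\Delta^3.$$
Convexity now bounds the mean force on the wall:
$$\frac{\beta n}2\,\mathbb E_{V^1}\sum_iW_1'(x_i)=\Psi'(0)\le\frac{\Psi(\Delta)}\Delta\le Cn^2h^{2s-1}=\frac Ch.$$

The difference $f=W_{1+\varepsilon}-W_1$ satisfies $0\le f\le\varepsilon(M+1)hW_1'$. Since $f\ge0$, the likelihood ratio of $V^{1+\varepsilon}$ to $V^1$ is at least $\exp(-\frac{\beta n}2\sum_if(x_i))$. The overlap is therefore at least
$$1-\frac{\beta n}2\,\mathbb E_{V^1}\sum_if(x_i)\ge1-C\varepsilon>\frac12$$
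for a small constant $\varepsilon$. With (16), this completes the proof of Theorem 3.1. ∎

### F. Proof of Theorem 3.2

*Expansion at the edge.* Let $\Pi$ be the Taylor polynomial of $V'$ at $b$ of degree $k$, so that $|(V'-\Pi)(b-t)|\le Lt^\gamma$. Let $z=b+y$ with $h/2\le y\le2N^2h$. By (6),
$$2G(z)=\Pi(z)+R(z)\left[\int\frac{V'(x)-\Pi(x)}{z-x}\,d\nu(x)-\int\frac{\Pi(z)-\Pi(x)}{z-x}\,d\nu(x)\right].$$
The second integral is a polynomial in $y$ with bounded coefficients.

In the first integral put $t=b-x$. Near $b$, the density of $\nu$ is $O(t^{-1/2})$, so the range $t<h$ contributes $O(h^{\gamma-1/2})$. For $t\ge h$ use
$$\frac1{y+t}=\sum_{j=0}^k\frac{(-y)^j}{t^{j+1}}+O\Big(\frac{h^{k+1}}{t^{k+2}}\Big).$$
The remainder again contributes $O(h^{\gamma-1/2})$. The resulting coefficient of $y^j$ is $O(h^{-1/2})$ because $j<\gamma$. For $j=0$ it is $O(1)$ because $\gamma>1/2$.

Write $R(z)=\sqrt y\sqrt{b-a+y}$ and expand the second factor. Dropping the terms $y^{j+1/2}$ with $j>k$ costs $O(h^{k+1})=O(h^\gamma)$. We obtain
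$$G(b+y)=F(y)+O(h^\gamma),\qquad F(y)=\tfrac12\Pi(b+y)+\sum_{j=0}^kB_jy^{j+1/2},$$
where $B_0=O(1)$ and $B_j=O(h^{-1/2})$. Thus $F$ is a polynomial in $\sqrt y$ of degree at most $2k+1=N-2$, with $F(0)=G(b)$. On our range $F'(y)=B_0/(2\sqrt y)+O(1)$, and (9) gives $|B_0|\asymp1$.

*Sampling error.* Apply Lemma 4.2 at $y=j^2h$ for $j=1,\dots,N$, with $u=\sqrt{\log(4N/\delta)}$. With probability at least $1-\delta$, $\Omega$ holds and $|G_n-G|\le C\ell/(nh)=Ch^\gamma$ at all $N$ points.

By (11), moving these points by at most $2\eta$ changes $G_n-G$ by $O(\eta\log^2n/(nh^2))=o(h^\gamma)$. By (1), $|\tilde G-G_n|\le Cr/(nh)$ there. Hence, uniformly for $|e|\le2\eta$,
$$\tilde G(b+e+j^2h)=F(j^2h)+\frac{B_0e}{2j\sqrt h}(1+o(1))+O(h^\gamma).$$
The definition of the weights then gives
$$D(b+e)=\frac{B_0e}{2\sqrt h}(1+o(1))+O(h^\gamma),\qquad H(b+e)=G(b)+O\Big(\frac{|e|}{\sqrt h}+h^\gamma\Big).$$

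Since $\mu([b-t,b])\ge ct^{3/2}$ for small $t$, Lemma 4.1 and (1) give $|\lambda_{r+1}(S_n)-b|\le\eta$. So $b$ lies in the search interval, and $|D(\hat b)|\le|D(b)|=O(h^\gamma)$. It follows that $|\hat b-b|\le Ch^{\gamma+1/2}$ and $H(\hat b)=G(b)+O(h^\gamma)$. Since $h^\gamma=(\ell/n)^{1-1/s}$, the theorem follows. ∎

### G. Proof of Theorem 3.3

Work on $\Omega$. By (1), the bound (11) also holds for the eigenvalues of $S_n$. Hence $\mu([\hat x,\infty))=(1+o(1))i_n/n$, and so $0<b-\hat x\le C(i_n/n)^{2/3}$. By the same bound, the kernel average in (4) is within $C\log^2n/(nh)$ of $\operatorname{Re}G(\hat x+\mathrm ih)$.

By (8), the boundary value $\operatorname{Re}G(x)$ differs from $V'(\hat x)/2$ by at most $C|x-\hat x|^\gamma\log(2+1/|x-\hat x|)$. Taking the Poisson integral gives
$$\operatorname{Re}G(\hat x+\mathrm ih)=V'(\hat x)/2+O(h^\gamma\log n).$$

It remains to bound $\Gamma=V'(b)-V'(\hat x)$. For $\hat x<x<b$, monotonicity of $V'$ gives
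$$q(x)\ge\int_{\hat x}^x\int_{2t-b}^t\frac{d\nu(t')}{x-t'}\,dV'(t)\ge c\int_{\hat x}^x\frac{dV'(t)}{\sqrt{b-t}}.$$
Multiplying by $|R(x)|/(2\pi)$ and integrating,
$$\mu([\hat x,b])\ge c\int_{\hat x}^b(b-t)\,dV'(t)=c\int_{\hat x}^b\big(V'(t)-V'(\hat x)\big)\,dt\ge c\,\Gamma^{1+1/\gamma}.$$
The last step holds because the integrand is at least $\Gamma/2$ within distance $(\Gamma/2L)^{1/\gamma}$ of $b$. Thus $\Gamma\le C(i_n/n)^{\gamma/s}\le Ch^\gamma\log n$. All the errors are $O(h^\gamma\log^2n)$, and (7) completes the proof. ∎

## V. Applications and Extensions

In the Wishart model, the transition from noise-like to informative eigenvalues takes place in an SNR window of width $n^{-1/3}$ [7]. A prediction must be more accurate than this to locate a signal within such a window. For our classes, Theorems 3.1 and 3.2 give
$$\mathcal E_n(s,1/4)=o(n^{-1/3})\quad\text{if and only if}\quad s>3/2.$$
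Likewise, the minimax error is $o(n^{-1/2})$ if and only if $s>2$.

The case $s=1$ limits the proposal of [1]. For each large $n$, Section IV-E gives two strongly convex potentials with uniformly bounded first derivatives whose breakdown points differ by a fixed constant. Both define noise models that satisfy the assumptions of [1]. Yet no test can reliably tell them apart from one $n\times n$ matrix.

The lower bound also applies at familiar models. A complex Wishart matrix with $n/m=c_0<1$ has potential $V(x)=x/c_0-(1/c_0-1)\log x$, for which (7) gives $\sigma(V)=\sqrt{c_0}$. Condition its spectrum to lie in an interval $J$ whose interior contains the Marchenko–Pastur support. For $L$ large, this model can serve as $V_0$ in Theorem 3.1 b).

Three limitations remain. The bounds differ by a factor $\log^2n$ when $1<s\le3/2$. The estimators require $s$ and $r$, though not $V$, $L$ or $P_n$. Non-convex potentials, and hence spectra with several components, are not covered.

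## VI. Conclusion

For invariant noise with soft edges and an unknown strongly convex potential of smoothness $s$, the optimal error exponent for predicting the breakdown point from one matrix is $1-1/s$. For $s>3/2$ we determined the error up to constants, including its dependence on the failure probability down to any fixed power of $1/n$. The kernel approach suggested in [1] is optimal up to logarithms for $1<s\le3/2$, and at $s=1$ no method is uniformly consistent.
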